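# Maximum likelihood on the fan of hierarchical Archimedean copulas: infinite information, Poisson limits and hierarchy selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the limit law of the maximum likelihood estimator of a hierarchical Archimedean copula when the hierarchy is unknown and the true hierarchy is multifurcating. The results cover every hierarchy in the Clayton, Frank, Ali–Mikhail–Haq (AMH), Gumbel and Joe families, with known margins or with ranks.

Placing $k$ children of a vertex with parameter $\theta$ under a new vertex defines an opening direction. Its score has tail index $\alpha=k/(k-1)$ for Gumbel and Joe and $\alpha=(k+1/\theta)/(k-1)$ for Clayton. For Frank and AMH all its moments are finite. The local log-likelihood converges to a Gaussian shift plus one independent term for each direction with $\alpha\le2$, and this term is of Poisson type when $\alpha<2$.

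We deduce the joint limit of the estimator, the selected hierarchy and the likelihood ratio. When $\alpha<2$, a redundant edge is estimated at rate $n^{-1/\alpha}$ and collapses with limiting probability $1/\alpha$, so the chi-bar-squared law fails. In all five families, unpenalized likelihood recovers a multifurcating hierarchy with positive limiting probability. For Gumbel and Joe the selection law is explicit and free of parameters, and estimating the hierarchy has no first-order cost.

**Highlights**

- The likelihood is differentiable in quadratic mean at a contracted edge exactly when $\alpha>2$.
- The limit experiment has independent Gaussian and Poisson factors.
- For Gumbel and Joe, the selected hierarchy solves a random maximum-weight problem.
- The non-regular factors do not change when the margins are estimated by ranks.

## 1. Introduction

A hierarchical Archimedean copula (HAC) composes Archimedean copulas along a rooted tree [9]. An edge whose endpoints carry the same parameter can be contracted without changing the copula. A multifurcating hierarchy therefore lies on the boundary of each of its refinements, and inference about the tree takes place at such boundary points.

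Marconi [8] identifies the reduced homogeneous HACs with the ultrametric fan and estimates them by projecting pairwise summaries onto it. At a multifurcating truth, that estimator has a generally non-Gaussian root-$n$ limit, and its probability of returning the true hierarchy tends to zero. The Discussion of [8] asks what the likelihood does at these points: whether it remains differentiable in hierarchy-opening directions, whether the answer depends on the family, and how likelihood inference compares with projection. We answer these questions.

The closest likelihood results are those of Perreault, Tang, Pan and Reid [12]. For a prescribed overparametrized tree they obtain root-$n$ limits and chi-bar-squared laws, in particular $\frac12\chi^2_0+\frac12\chi^2_1$ for one redundant edge. They assume differentiability in quadratic mean and check it for a simple Clayton model. The penalized estimator of Okhrin and Ristig [11] rests on similar regularity conditions.

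Theorem 1 shows that this assumption fails at every contraction in the Gumbel and Joe families. It also fails for Clayton when the contracted vertex has $k\ge3$ children and Kendall's tau is at least $1/(2k-3)$. The information about such an edge comes from rare observations. For Gumbel and Joe, these are observations in which exactly the variables of the cluster are close to one. For Clayton, exactly the variables outside the cluster are close to zero. Different clusters thus draw on different observations, which makes their contributions asymptotically independent.

Our main result, Theorem 2, gives the limit of the likelihood and of its maximizer over all hierarchies. Theorem 3 does the same for the rank-based pseudo-likelihood. For Gumbel and Joe, with $m_v$ the number of children of $v$ in the true hierarchy $\sigma$, one consequence is

$$
\mathbb P(\widehat\sigma_n=\sigma)\longrightarrow\prod_{v}\ \prod_{k=2}^{m_v-1}\Bigl(1-\frac1k\Bigr)^{\binom{m_v}{k}}. \tag{1}
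$$

The limit is $1/8$ for one trifurcation, whereas it is zero for projection.

Several ideas come from earlier work. Tawn [17, 18] found that the score of the non-nested logistic (Gumbel) model has infinite variance at independence and needs a non-standard normalization; see also [14]. The Gumbel tails below are the hierarchical counterpart of that phenomenon. Poisson limit experiments generated by extreme observations are studied by Janssen and Marohn [7]. We expand densities as in [5], use convexity as in [13], and treat the regular part of the rank problem as in [3].

Section 2 introduces local coordinates and bounds the densities. Section 3 finds the tails of the scores, and Section 4 derives the limit theory. Section 5 treats unknown margins. Calculations for the individual generators are in Appendix A.

## 2. The local likelihood space

Fix the dimension $d$ and a family from Table 1. Put $\phi_{\theta,\theta'}=\psi_\theta^{-1}\circ\psi_{\theta'}$ and $a=\theta/\theta'$. For $\theta<\theta'$ this is a nonlinear Bernstein function [9], so $(-1)^{r-1}\phi_{\theta,\theta'}^{(r)}>0$ for all $r\ge1$.

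| Family | $\Theta$ | $\psi_\theta(t)$ | $\phi_{\theta,\theta'}(t)$ | $\alpha$ |
|---|---|---|---|---|
| Gumbel | $(1,\infty)$ | $\exp(-t^{1/\theta})$ | $t^a$ | $\frac{k}{k-1}$ |
| Joe | $(1,\infty)$ | $1-(1-e^{-t})^{1/\theta}$ | $-\log\{1-(1-e^{-t})^a\}$ | $\frac{k}{k-1}$ |
| Clayton | $(0,\infty)$ | $(1+t)^{-1/\theta}$ | $(1+t)^a-1$ | $\frac{k+1/\theta}{k-1}$ |
| Frank | $(0,\infty)$ | $-\frac1\theta\log\{1-(1-e^{-\theta})e^{-t}\}$ | $-\log\frac{1-\{1-(1-e^{-\theta'})e^{-t}\}^a}{1-e^{-\theta}}$ | $\infty$ |
| AMH | $(0,1)$ | $\frac{1-\theta}{e^t-\theta}$ | $\log\frac{(1-\theta)e^t+\theta-\theta'}{1-\theta'}$ | $\infty$ |

*Table 1. Generators, transitions and tail indices.*

A HAC is the root value of the recursion

$$
C_i=u_i,\qquad T_v=\sum_{w\text{ child of }v}\psi_{\theta_v}^{-1}(C_w),\qquad C_v=\psi_{\theta_v}(T_v),
$$

where the parameters do not decrease from parent to child. We identify a vertex with its set of leaves.

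The true copula $C_0$ has reduced hierarchy $\sigma$, so its parameters $\theta_v^0$ increase strictly along edges. They lie in the interior of a compact interval $\Theta_0\subset\Theta$. The model consists of all HACs of the family, on all hierarchies, with parameters in $\Theta_0$. Probabilities refer to $C_0$, and $K$ denotes a constant that may change from line to line.

An *opening cluster* is a union $A$ of $k_A$ children of a vertex $v(A)$ of $\sigma$, where $2\le k_A<m_{v(A)}$. Let $\mathcal A$ be the set of opening clusters. Define $\alpha_A$ by Table 1, with $k=k_A$ and $\theta=\theta^0_{v(A)}$.

The refinements of $\sigma$ correspond to the laminar subfamilies $\mathcal S\subset\mathcal A$, that is, those whose members are pairwise nested or disjoint. Set

$$
\mathfrak B_{\mathcal S}=\bigl\{\delta=(\gamma,\varepsilon)\in\mathbb R^{\operatorname{Int}(\sigma)}\times[0,\infty)^{\mathcal A}:\ \varepsilon_A=0\text{ for }A\notin\mathcal S\bigr\},\qquad \mathfrak B=\bigcup_{\mathcal S}\mathfrak B_{\mathcal S}.
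$$

A small $\delta\in\mathfrak B_{\mathcal S}$ determines the copula with parameters

$$
\theta_v=\theta_v^0+\gamma_v,\qquad \theta_A=\theta_{v(A)}+\sum_{B\supseteq A,\ v(B)=v(A)}\varepsilon_B\quad(A\in\mathcal S).
$$

By [8, Theorems 1 and 2], these coordinates parametrize a neighbourhood of $C_0$ bijectively.

We work with $Y=(\operatorname{logit}U_i)_{i\le d}$ and write $|y|$ for the maximum norm. The true density $f_0$ of $Y$ is positive [8, Lemma 3].

**Lemma 1.**

(i) *For every hierarchy and every $\eta<1$, the density $f_\theta(y)$ and each of its partial derivatives in $(\theta,y)$ are bounded by $Ke^{-\eta|y|}$, uniformly on the closed polytope of nested parameters in $\Theta_0$.*

(ii) *The gradient of $\log f_0$ is bounded.*

*Proof.* (i) Call a smooth function *moderate* if it and each of its derivatives are bounded by polynomials in the space variables, uniformly over parameters in $\Theta_0$. Compositions of moderate maps are moderate. The distribution function $F_\theta(y)$ is composed of the log-sum-exp function and the maps

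$$
y\mapsto\log\psi_\theta^{-1}\bigl(1/(1+e^{-y})\bigr),\qquad s\mapsto\log\phi_{\theta,\theta'}(e^s),\qquad s\mapsto\psi_\theta(e^s). \tag{2}
$$

These are moderate by Appendix A, and hence so is $F_\theta$.

Choose $i$ with $|y_i|=|y|$ and put $H=\partial F_\theta/\partial y_i$. The margins are logistic, so $0\le H\le e^{-|y_i|}$. Apply the interpolation inequality [10]

$$
\|H\|_{C^j}\le K\|H\|_\infty^{1-j/M}\|H\|_{C^M}^{j/M}
$$

on the product of the parameter polytope and the unit cube centred at $y$. Taking $M$ large proves (i).

(ii) By Faà di Bruno's formula, $f_0$ is a finite sum of products of positive factors. Up to constants, each factor is the absolute value of a derivative of the root generator, of a transition, or of a leaf map $y_i\mapsto\psi^{-1}(u_i)$. It is therefore a function of a single $C_w$. By Appendix A, its logarithm is Lipschitz in $\operatorname{logit}C_w$.

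Log-convexity of the generators gives $u_i\partial_iC_w\le C_w$ at one vertex, and the chain rule extends this to a subtree. Also $(1-u_i)\partial_iC_w\le1-u_i\le1-C_w$. Thus $\operatorname{logit}C_w$ is Lipschitz in $y$, which proves (ii). ∎

Write $q=f/f_0$ for the likelihood ratio of a model point, and $q_\delta$ in local coordinates. Put $G(y)=Ke^{-0.9|y|}/f_0(y)$. For $K$ large, $G$ bounds $q$, its parameter derivatives up to order three, and the $y$-gradients of all these functions. Moreover,

$$
\mathbb E\bigl[G(Y)e^{0.6|Y|}\bigr]<\infty,\qquad G(y')\le e^{K|y-y'|}G(y). \tag{3}
$$

The *scores* are $S_v=\partial q_\delta/\partial\gamma_v$ and $S_A=\partial q_\delta/\partial\varepsilon_A$ at $\delta=0$. We write $S$ for the vector of all scores. By Lemma 1, $\mathbb ES=0$.

Let $\chi=\partial_{\theta'}\phi_{\theta,\theta'}|_{\theta'=\theta}$. For the children $w$ that form $A$, put $t_w=\psi_\theta^{-1}(C_w)$ with $\theta=\theta^0_{v(A)}$, and let $T=\sum_wt_w$. Opening $A$ replaces $T$ by $\phi(\sum_w\phi^{-1}(t_w))$, where $\phi=\phi_{\theta,\theta+\varepsilon}$. The derivative of this expression at $\varepsilon=0$ is

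$$
\chi(T)-\sum_w\chi(t_w). \tag{4}
$$

**Lemma 2.** *Each $S_v$ is square integrable, and the components of $S$ are linearly independent.*

*Proof.* For small $\gamma_v$ of either sign, $0\le1+\gamma_vS_v+\gamma_v^2G$. Taking $\gamma_v=-cS_v/G$ with $c$ small gives $S_v^2\le KG$. This is Glaeser's argument [4].

Suppose that a linear combination of scores vanishes. Fix $v$, choose one leaf from each child of $v$, and integrate the relation to obtain one for the distribution function of these leaves. Only $\gamma_v$ and the $\varepsilon_A$ with $v(A)=v$ affect this margin. We obtain a linear relation among the functions (4), indexed by sets of at least two children, with the full set corresponding to $\gamma_v$.

If some coefficient is nonzero, take a maximal such set and differentiate once in each of its variables. This forces a derivative of $\chi$ to vanish identically. But $\chi$ is not a polynomial (Appendix A). ∎

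In cophenetic coordinates, the opening directions satisfy a linear relation with positive coefficients modulo the stratum. That relation is the reason projection resolves every multifurcation [8, proof of Theorem 7]. Lemma 2 shows that the scores satisfy no such relation. The likelihood gives each cluster its own axis, as in the tree space of Billera, Holmes and Vogtmann [2].

## 3. Scores in hierarchy-opening directions

**Theorem 1.** *Let $A,B\in\mathcal A$ be distinct.*

(i) *For Frank and AMH, all moments of $S_A$ are finite. For the other families, $\mathbb E(S_A^-)^p<\infty$ for some $p>\alpha_A$, and there is $c_A\in(0,\infty)$ such that*
$$\mathbb P(S_A>x)\sim c_Ax^{-\alpha_A},\qquad x\to\infty.$$

(ii) *For Gumbel, Joe and Clayton, $\mathbb P(S_A>x,\,S_B>x')=o(x^{-\alpha_A}+x'^{-\alpha_B})$ as $x,x'\to\infty$.*

(iii) *The model is differentiable in quadratic mean along $\varepsilon_A$ if and only if $\alpha_A>2$. Otherwise the Fisher information along this ray tends to infinity as $\varepsilon_A\downarrow0$.*

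*Proof.* Write $k=k_A$, $\theta=\theta^0_{v(A)}$ and $\tau_i=\psi_\theta^{-1}(U_i)$ for $i\in A$. Put $\beta=1/\theta$ and $\bar t=1+t$ for Clayton. Put $\beta=0$ and $\bar t=t$ for Gumbel and Joe.

*Step 1: a formula for the score.* Let $V$ be the frailty of $v(A)$ in the representation of [9], recalled in [8, Section 6]. It has Laplace transform $\psi_\theta$. Given $(V,U_{A^c})$, the vector $\tau$ has survival function $e^{-VT(\tau)}$. Hence each $V\tau_i$ is standard exponential. If one leaf is chosen from each of the $k$ children, these variables are independent of one another and of $(V,U_{A^c})$. Subadditivity of the transitions gives

$$
\max_{i\in w}\tau_i\le t_w\le\sum_{i\in w}\tau_i.
$$

For Frank, AMH and Joe we have $V\ge1$. For Clayton, $V$ is gamma with shape $\beta$.

Let $F(T,z)$ denote $C_0$ as a function of $T$ and $z=u_{A^c}$, and put

$$
\mu_r(T,z)=(-\partial_T)^r\prod_{i\notin A}\partial_{z_i}F(T,z).
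$$

This equals the density of $U_{A^c}$ times $\mathbb E[V^re^{-VT}\mid U_{A^c}=z]$, with $T$ held fixed. Faà di Bruno's formula gives functions $b_{w,j}\ge0$, with $b_{w,1}>0$, such that for smooth $h$,

$$
\prod_{i\in w}(-\partial_{\tau_i})\,h(t_w)=\sum_{j=1}^{|w|}b_{w,j}\,(-1)^jh^{(j)}(t_w).
$$

For a multi-index $j=(j_w)$, write $b_j=\prod_wb_{w,j_w}$ and $|j|=\sum_wj_w\ge k$. The density of $(\tau,U_{A^c})$ is $p=\sum_jb_j\mu_{|j|}$. Bayes' formula gives

$$
b_j\,\mu_{|j|+s}\le p\ \mathbb E[V^s\mid U]. \tag{5}
$$

Put $\kappa_r=(-1)^{r+1}\chi^{(r)}$. By (4) and Leibniz' rule,

$$
pS_A=\sum_jb_j\Biggl[\sum_{r=0}^{|j|}\binom{|j|}{r}\kappa_r(T)\,\mu_{|j|-r+1}-\sum_w\sum_{r=0}^{j_w}\binom{j_w}{r}\kappa_r(t_w)\,\mu_{|j|-r+1}\Biggr]. \tag{6}
$$

We show that the dominant part of $S_A$ is

$$
M=p^{-1}\mu_1\sum_jb_j\,\kappa_{|j|}(T)\ \ge0.
$$

*Step 2: bounds on the terms of (6).* By Appendix A, $|\kappa_0(t)|/t+|\kappa_1(t)|\le K(1+|\log t|)$. By (5), the terms with $r\le1$ contribute to $|S_A|$ at most

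$$
K\,\mathbb E[1+VT\mid U]\Bigl(1+\sum_{i\in A}|\log\tau_i|\Bigr),
$$

which has all moments.

For Frank and AMH, and for Joe at arguments greater than one, $\kappa_r$ is bounded when $r\ge2$. Since $V\ge1$, the corresponding terms of $S_A$ are bounded. This proves (i) for Frank and AMH.

In the remaining cases $0\le\kappa_r(t)\le K\bar t^{\,1-r}$ for $r\ge2$, and

$$
b_{w,j+1}\le K\,\bar t_w\,b_{w,j},\qquad j\ge1. \tag{7}
$$

To prove (7) for an internal child, write $t_w=\phi(T_w)$ with $\phi=\phi_{\theta,\theta_w^0}$. Then

$$
b_{w,j}=\sum_le_l\,B_{l,j}(|\phi'|,|\phi''|,\dots),
$$

where $B_{l,j}$ are the partial Bell polynomials and $e_l\ge0$ does not depend on $j$. Since $a<1$, we have $|\phi^{(r)}(s)|\asymp\bar s^{\,a-r}$. For Joe this holds on bounded sets, which suffices when $t_w\le1$. Hence $B_{l,j}\asymp\bar T_w^{\,aj-l}$ for $1\le j\le l$. Together with $\bar T_w^{\,a}\asymp\bar t_w$, this gives (7).

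By (7), the terms of $S_A$ containing $\kappa_r(t_w)$ with $r\ge2$ are bounded. For a term containing $\kappa_r(T)$, use (7) to lower $j$ to a multi-index $j'$ with $|j'|=\max(k,|j|-r+1)$. With $R=V\bar T$, inequality (5) then gives

$$
p^{-1}b_j\kappa_r(T)\mu_{|j|-r+1}\le K\,\mathbb E[R^{-s}\mid U],\qquad s=\max\{0,\ k-1-(|j|-r)\}.
$$

The variable $R$ is at least a sum of $k$ independent exponentials, plus the independent variable $V$ in the Clayton case. Therefore

$$
\mathbb P(R<x)\le Kx^{k+\beta}. \tag{8}
$$

We have $s\le k-2$ unless $r=|j|$. Consequently $S_A-M$ has a finite moment of some order greater than $\alpha_A=(k+\beta)/(k-1)$, and

$$
M\le K\,\mathbb E[1+R^{1-k}\mid U]. \tag{9}
$$

It remains to find the tail of $M$.

*Step 3: localization.* For small $\lambda$ and large $L$, let $Q_{\lambda,L}$ be the following event:

- for Gumbel and Joe, $\tau_i/\lambda\in[L^{-1},L]$ for $i\in A$ and $U_i\in[L^{-1},1-L^{-1}]$ for $i\notin A$;
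- for Clayton, $\tau_i\in[L^{-1},L]$ for $i\in A$ and $U_i/\lambda^\beta\in[L^{-1},L]$ for $i\notin A$.

We claim that

$$
\lim_{L\to\infty}\limsup_{\lambda\downarrow0}\ \lambda^{-k-\beta}\,\mathbb P\bigl(M>\lambda^{1-k},\,Q_{\lambda,L}^c\bigr)=0. \tag{10}
$$

By (9) and Markov's inequality, there is a constant $K_1$ such that this probability is at most

$$
K\lambda^{k-1}\,\mathbb E\bigl[R^{1-k};\ R<K_1\lambda,\ Q^c_{\lambda,L}\bigr].
$$

By (8), the part with $R<\rho\lambda$ is at most $K\rho^{1+\beta}\lambda^{k+\beta}$. So it suffices to prove (10) with $\{R<K_1\lambda\}$ in place of $\{M>\lambda^{1-k}\}$.

Given $(V,U_{A^c})$, the event $\{VT<K_1\lambda\}$ has probability at most $K\lambda^k$. Its intersection with $\{V\tau_i<\rho\lambda\}$ has probability at most $K\rho\lambda^k$. We may thus confine each $V\tau_i/\lambda$ to a compact subset of $(0,\infty)$. For Gumbel and Joe, tightness of $(V,U_{A^c})$ now gives (10).

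For Clayton, $R<K_1\lambda$ also forces $V<K_1\lambda$, and $\mathbb P(V<\rho\lambda)\le K(\rho\lambda)^\beta$. This confines $V/\lambda$, and hence $\tau$, to a compact set. For $i\notin A$ we have $\mathbb P(U_i<\lambda^\beta/L)=\lambda^\beta/L$. Finally, take $i_0\in A$ and let $\theta'$ be the parameter of the pair $(i_0,i)$. Since $\psi_\theta(1/\lambda)\le\lambda^\beta$,

$$
\begin{aligned}
\mathbb P(V<K_1\lambda,\ U_i>L\lambda^\beta)&\le e^{K_1}\,\mathbb E\bigl[e^{-V/\lambda};\,U_i>L\lambda^\beta\bigr]\\
&\le e^{K_1}\,\mathbb P(U_{i_0}\le\lambda^\beta,\ U_i>L\lambda^\beta)\\
&\le e^{K_1}\lambda^\beta\bigl\{1-(1+L^{-\theta'})^{-1/\theta'}\bigr\}.
\end{aligned}
$$

Multiplying these bounds by the conditional bound $K\lambda^k$ proves (10).

*Step 4: scaling.* For Gumbel and Joe, replace $\tau$ by $\lambda\tau$. The function $t_w(\lambda\tau)/\lambda$ converges, locally uniformly with all derivatives, to its homogeneous Gumbel version. Therefore

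$$
b_j(\lambda\tau)=\lambda^{|j|-|A|}\{b_j^\infty(\tau)+o(1)\},\qquad b^\infty_{(1,\dots,1)}>0.
$$

The vertex $v(A)$ has a child outside $A$, so $\mu_r$ is continuous and positive up to $T=0$. Also $\kappa_r(t)\sim(r-2)!\,t^{1-r}/\theta$ as $t\downarrow0$.

For Clayton, keep $\tau$ fixed and put $z=\lambda^\beta\zeta$. The function $\lambda^{-\beta}F(s/\lambda,\lambda^\beta\zeta)$ converges with all derivatives, locally uniformly in $s\ge0$ and $\zeta>0$. Its limit is obtained by deleting the additive constants from the Clayton recursion. Hence

$$
\lambda^{\beta|A^c|}\mu_r(T,\lambda^\beta\zeta)=\lambda^{\beta+r}\{\mu_r^\infty(\zeta)+o(1)\}.
$$

Here $\mu_r^\infty>0$, since the terms of its Faà di Bruno expansion are nonnegative and the term with the highest derivative at the root is positive.

In both cases, the density of the rescaled variables is $\lambda^{k+\beta}\{p_\infty+o(1)\}$, and $M=\lambda^{1-k}\{M_\infty+o(1)\}$, locally uniformly. Both limits are continuous and positive. The function $M_\infty$ is homogeneous of negative degree in the rescaled variables. Thus $\{M_\infty=1\}$ is null, and $\{M_\infty>1\}$ is open and nonempty. With (10), this yields

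$$
\lambda^{-k-\beta}\,\mathbb P(M>\lambda^{1-k})\longrightarrow c_A:=\int_{\{M_\infty>1\}}p_\infty\ \in(0,\infty),
$$

which proves (i).

Fix $L$. The localizing events of $A$ and $B$ are disjoint once both scales are small, because they send different sets of coordinates to the boundary. Hence (10) gives (ii).

For (iii), along the ray we have $|q_\varepsilon-1-\varepsilon S_A|\le\varepsilon^2G$. Since $(\sqrt{1+y}-1)^2\le\min(y^2,|y|)$, it follows that $(\sqrt{q_\varepsilon}-1)^2/\varepsilon^2\le4S_A^2+2G$. If $\alpha_A>2$, dominated convergence gives differentiability in quadratic mean. If $\alpha_A\le2$, then $\mathbb ES_A^2=\infty$, and Fatou's lemma gives both remaining assertions. ∎

## 4. Singular asymptotics of maximum likelihood

Let $Y_1,\dots,Y_n$ be independent with density $f_0$, and put $L_n=\sum_\ell\log q(Y_\ell)$. Let $\widehat C_n$ be a measurable maximizer of $L_n$ over the model. Write $\widehat\sigma_n$ for its reduced hierarchy. When $\widehat C_n$ is near $C_0$, write $\widehat\delta_n=(\widehat\gamma_n,\widehat\varepsilon_n)$ for its coordinates.

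We call the coordinates $\gamma_v$, and the $\varepsilon_A$ with $\alpha_A>2$, *regular*. The covariance matrix $I$ of their scores is positive definite by Lemma 2. Let $D_n$ be the diagonal matrix with entries

$$
n^{-1/2}\ \ (\text{regular}),\qquad(c_An\log n)^{-1/2}\ \ (\alpha_A=2),\qquad(c_An)^{-1/\alpha_A}\ \ (\alpha_A<2).
$$

Put $g(y)=y-\log(1+y)$ for $y\ge-1/2$, and continue $g$ by its tangent line for $y<-1/2$. Then $g$ is convex, $g'$ is Lipschitz, and $|g'(y)|\le2\min(|y|,1)$.

For $1<\alpha<2$, let $P_1>P_2>\cdots$ be a Poisson process on $(0,\infty)$ with intensity $\alpha x^{-\alpha-1}dx$. Let $Z$ be its compensated sum, a centred $\alpha$-stable variable with no negative jumps. For $\alpha=2$, let $Z$ be standard normal. Define

$$
\Lambda_\alpha(t)=tZ-\sum_jg(tP_j)\quad(1<\alpha<2),\qquad\Lambda_2(t)=tZ-\tfrac12t^2.
$$

For each $A$ with $\alpha_A\le2$, take a copy $\Lambda^A$ of $\Lambda_{\alpha_A}$. Take these copies and $\Delta_{\rm reg}\sim\mathcal N(0,I)$ to be mutually independent, and set

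$$
\mathbb L(x)=x_{\rm reg}^{\mathsf T}\Delta_{\rm reg}-\tfrac12x_{\rm reg}^{\mathsf T}Ix_{\rm reg}+\sum_{A:\,\alpha_A\le2}\Lambda^A(x_A)=:x^{\mathsf T}\Delta-\Psi(x). \tag{11}
$$

Here $\Delta$ consists of $\Delta_{\rm reg}$ and the variables $Z_A$. The function $\Psi$ is strictly convex. It is $C^1$ because $\sum_jP_j^2<\infty$, and $\Psi(x)/|x|\to\infty$ as $|x|\to\infty$ because $\sum_jP_j=\infty$.

**Lemma 3.** *Put $\xi_\ell=D_nS(Y_\ell)$, $\Delta_n=\sum_\ell\xi_\ell$ and $\Psi_n(x)=\sum_\ell g(x^{\mathsf T}\xi_\ell)$. Then $(\Delta_n,\Psi_n)\Rightarrow(\Delta,\Psi)$, where the functions converge in $C^1$ on compact sets. Moreover, $\max_\ell|\xi_\ell|=O_{\mathbb P}(1)$, and $\min_\ell x^{\mathsf T}\xi_\ell\ge-o_{\mathbb P}(1)$ uniformly over bounded $x\in\mathfrak B$.*

*Proof.* By Theorem 1, $n\,\mathbb P(\xi_1\in\cdot)$ converges away from the origin to a measure $\nu$. This measure has density $\alpha_Ax^{-\alpha_A-1}$ on the positive $A$-axis for each $\alpha_A<2$, and has no other mass. The last two assertions follow. Since $\mathbb E\xi_1=0$ and all indices exceed one, we also get

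$$
n\,\mathbb E[\xi_1;\,|\xi_1|\le1]\longrightarrow-\int_{|x|>1}x\,d\nu.
$$

Let $\mathcal I$ be block diagonal, with blocks $I$, the identity and zero on the three types of coordinates. We claim that

$$
\lim_{\rho\downarrow0}\limsup_{n\to\infty}\bigl|\,n\,\mathbb E[\xi_1\xi_1^{\mathsf T};\,|\xi_1|\le\rho]-\mathcal I\,\bigr|=0. \tag{12}
$$

We may truncate each coordinate separately, because $\rho^2\nu(|x|>\rho)\to0$. The regular block converges to $I$. A diagonal entry with $\alpha_A<2$ is $O(\rho^{2-\alpha_A})$, and Cauchy–Schwarz handles the rest of its row. If $\alpha_A=2$, then $\mathbb E[S_A^2;|S_A|\le b]\sim2c_A\log b$, so the diagonal entry tends to one. The cross entry of such a coordinate with any square-integrable variable tends to zero, as one sees by splitting that variable into a bounded part and a part of small $L^2$ norm.

It remains to treat $\alpha_A=\alpha_B=2$ with $A\neq B$. The negative parts are square integrable, and

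$$
\mathbb E[S_A^+S_B^+;\ S_A\le b,\,S_B\le b]\le\int_0^b\!\!\int_0^b\mathbb P(S_A>x,\,S_B>x')\,dx\,dx'.
$$

The region where $x/x'\notin[\eta,1/\eta]$ contributes at most $K\eta\log b+O(1)$. The rest is $o(\log b)$ by Theorem 1(ii). This proves (12).

These are the classical conditions on the Lévy measure, the truncated mean and the truncated covariance of an independent triangular array [6, Chapter VII]. They imply that the partial sums converge, jointly with their jumps, to a centred Lévy process with Gaussian covariance $\mathcal I$ and Lévy measure $\nu$. Its Gaussian part and its jumps on the different axes are independent.

The sum $\sum_\ell\xi_\ell\xi_\ell^{\mathsf T}\mathbf 1\{|\xi_\ell|\le\rho\}$ has variance $O(\rho^2)$, and $g(y)\sim y^2/2$ at zero. Splitting $\Psi_n$ at $|\xi_\ell|=\rho$ and letting $\rho\downarrow0$ therefore gives finite-dimensional convergence. For convex differentiable functions, this implies local $C^1$ convergence [15, Theorems 10.8 and 25.7]. ∎

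**Theorem 2.**

(i) *Jointly over the orthants $\mathfrak B_{\mathcal S}$, we have $L_n(D_n\,\cdot)\Rightarrow\mathbb L$ in $C^1$ on compact sets.*

(ii) *Almost surely, $\mathbb L$ has a unique maximizer $x^*$ on $\mathfrak B$, and*

$$
\Bigl(D_n^{-1}\widehat\delta_n,\ \ \{A:\widehat\varepsilon_{n,A}>0\},\ \ \max L_n\Bigr)\Rightarrow\Bigl(x^*,\ \ \{A:x_A^*>0\},\ \ \mathbb L(x^*)\Bigr).
$$

*The same holds, jointly, for all submodels given by a set of hierarchies that contains $\sigma$ and is closed under contraction, with $\mathfrak B$ replaced by the corresponding union of orthants.*

*Proof.* Write $G_\ell=G(Y_\ell)$. Integrability of $G$ gives, for every sequence $\rho_n\to0$,

$$
\frac1n\sum_\ell G_\ell=O_{\mathbb P}(1),\qquad\max_\ell G_\ell=o_{\mathbb P}(n),\qquad\frac1n\sum_\ell G_\ell\min(1,\rho_nG_\ell)=o_{\mathbb P}(1). \tag{13}
$$

*Step 1: consistency.* The functions $h=\log\{(1+q)/2\}$ are continuous in the parameters and have an integrable envelope. They therefore obey a uniform law of large numbers on the finitely many parameter polytopes. By Jensen's inequality, $\mathbb Eh<0$ except at $C_0$. Since $\log q\le2h$, outside any fixed neighbourhood of $C_0$ we have $L_n\le-cn$ for some $c>0$, with probability tending to one. Hence $\mathbb P(|\widehat\delta_n|\le\rho_n)\to1$ for some $\rho_n\to0$.

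*Step 2: linearization.* On an orthant, write $q_\delta=1+\delta^{\mathsf T}S+e_\delta$. Then $|e_\delta|\le K|\delta|^2G$ and $|\nabla e_\delta|\le K|\delta|G$. The second derivatives of $q_\delta$ at zero have mean zero, and its third derivatives are bounded by $G$. Uniformly in $|\delta|\le\rho_n$, the law of large numbers therefore gives

$$
\sum_\ell e_\delta(Y_\ell)=o_{\mathbb P}(n|\delta|^2),\qquad\sum_\ell\nabla e_\delta(Y_\ell)=o_{\mathbb P}(n|\delta|). \tag{14}
$$

Put $\widetilde L_n(\delta)=\sum_\ell\{q_\delta-1-g(q_\delta-1)\}(Y_\ell)$. Then $L_n\le\widetilde L_n$, with equality if $q_\delta(Y_\ell)\ge1/2$ for all $\ell$. Moreover,

$$
|g(q_\delta-1)-g(\delta^{\mathsf T}S)|\le K|\delta|^2G\min(1,|\delta|G).
$$

With $\delta=D_nx$, relations (13) and (14) now give

$$
\widetilde L_n(\delta)=x^{\mathsf T}\Delta_n-\Psi_n(x)+o_{\mathbb P}(n|\delta|^2),\qquad\text{uniformly in }|\delta|\le\rho_n. \tag{15}
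$$

Now let $x$ be bounded, so that $|\delta|\le Kn^{-1/2}$. By (13) and Lemma 3, $L_n=\widetilde L_n$ on this set with probability tending to one. The $x$-gradient of the error in (15) is

$$
D_n\sum_\ell\nabla e_\delta-D_n\sum_\ell g'(q_\delta-1)\nabla e_\delta-\sum_\ell\xi_\ell\bigl\{g'(q_\delta-1)-g'(\delta^{\mathsf T}S)\bigr\},
$$

with all functions evaluated at $Y_\ell$. The first term is $o_{\mathbb P}(1)$ by (14). The other two are bounded by

$$
K\bigl(1+\max_\ell|\xi_\ell|\bigr)\,\frac1n\sum_\ell G_\ell\min(1,n^{-1/2}G_\ell)=o_{\mathbb P}(1).
$$

Lemma 3 now proves (i).

*Step 3: tightness.* By Lemma 2, $\mathbb E[SS^{\mathsf T}\varrho(Y)]$ is positive definite for some smooth, compactly supported $\varrho$ with $0\le\varrho\le1$. Retain in $\Psi_n$ only the observations in the support of $\varrho$. With probability tending to one, this gives $\Psi_n(x)\ge cn|\delta|^2$ for all $|\delta|\le\rho_n$. The error in (15) can therefore be absorbed:

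$$
L_n(D_nx)\le x^{\mathsf T}\Delta_n-\tfrac12\Psi_n(x).
$$

The right side is concave and vanishes at zero. By Lemma 3 and the superlinear growth of $\Psi$, it is negative on a large sphere with probability close to one. It is then negative outside that sphere as well. Since $L_n(\widehat\delta_n)\ge0$, the sequence $\widehat x_n=D_n^{-1}\widehat\delta_n$ is tight.

*Step 4: absence of ties.* Let $x^{\mathcal S}$ be the unique maximizer of $\mathbb L$ on $\mathfrak B_{\mathcal S}$. Put $\zeta_A=\Delta_A$ if $\alpha_A\ge2$, and let $\zeta_A$ be the largest Poisson point of $\Lambda^A$ otherwise. Given the other Gaussian coordinates and Poisson points, $\zeta_A$ has no atoms.

If $x_A>0$, then $\mathbb L(x)$ is strictly increasing in $\zeta_A$. If $x_A=0$, then $\mathbb L(x)$ does not depend on $\zeta_A$, while $\partial_A\mathbb L(x)$ is strictly increasing in it.

Suppose $A\in\mathcal S\setminus\mathcal S'$. At most one value of $\zeta_A$ gives both $x_A^{\mathcal S}>0$ and $\mathbb L(x^{\mathcal S})=\mathbb L(x^{\mathcal S'})$. Distinct global maximizers have distinct supports, so $x^*$ is almost surely unique.

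If $A\in\mathcal S$ and $x_A^{\mathcal S}=0$, then $x^{\mathcal S}=x^{\mathcal S\setminus\{A\}}$, which does not depend on $\zeta_A$. Hence, almost surely,

$$
A\in\mathcal S,\quad x^{\mathcal S}_A=0\quad\Longrightarrow\quad\partial_A\mathbb L(x^{\mathcal S})<0. \tag{16}
$$

*Step 5: conclusion.* Along a subsequence, use a Skorokhod representation to make the local processes and $\widehat x_n$ converge almost surely. The limit of $\widehat x_n$ maximizes $\mathbb L$, so it equals $x^*$, and the maximal values converge. The coordinates $A$ with $x_A^*>0$ are eventually positive in $\widehat x_n$.

Suppose that $x_A^*=0$, but that infinitely often $\widehat x_{n,A}>0$ and $\widehat x_n\in\mathfrak B_{\mathcal S}$. Then $x^*=x^{\mathcal S}$. The $A$-derivative of the local process vanishes at $\widehat x_n$, so $C^1$ convergence gives $\partial_A\mathbb L(x^*)=0$. This contradicts (16).

Every step applies simultaneously to the finitely many submodels. ∎

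The variable $e^{\Lambda_\alpha(t)}$ is the likelihood ratio of the Poisson process with intensity $(1+tx)\alpha x^{-\alpha-1}dx$ against the process with $t=0$. Thus $\mathbb Ee^{\mathbb L(x)}=1$, and the alternatives $D_nx$ are contiguous. No procedure can detect an edge on a smaller scale than that given by $D_n$.

Put $W_\alpha=2\sup_{t\ge0}\Lambda_\alpha(t)$. By concavity, the supremum is attained at zero exactly when $Z\le0$. A centred stable variable with no negative jumps satisfies $\mathbb P(Z\le0)=1/\alpha$ [1, Chapter VIII]. Hence

$$
\mathbb P(W_\alpha=0)=1/\alpha,\qquad1<\alpha\le2. \tag{17}
$$

The argument of Step 4 shows that $W_\alpha$ has no other atom.

**Corollary 1.** *Test $\sigma$ against the hierarchy with one additional cluster $A$, where $\alpha_A\le2$. Twice the log-likelihood ratio converges in law to $W_{\alpha_A}$, and the fitted edge has length zero with probability tending to $1/\alpha_A$.*

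*Proof.* The term $\Lambda^A$ separates from the others in (11). Apply Theorem 2 and (17). ∎

The limit is therefore not $\frac12\chi_0^2+\frac12\chi_1^2$ for Gumbel and Joe when $k\ge3$, nor for Clayton when $\theta(k-2)>1$. When $\alpha_A=2$ that law holds, although the Fisher information is infinite.

**Corollary 2.** *In each of the five families, at every multifurcating $\sigma$,*

$$
\mathbb P(\widehat\sigma_n=\sigma)\longrightarrow p_0\prod_{A:\,\alpha_A\le2}\frac1{\alpha_A}\ \in(0,1).
$$

*Here $p_0$ is the probability that $\Delta_A-I_{A\gamma}I_{\gamma\gamma}^{-1}\Delta_\gamma\le0$ for all $A$ with $\alpha_A>2$.*

*Proof.* Every singleton $\{A\}$ is laminar, and $\mathbb L$ is concave. Hence $x^*=x^\emptyset$ if and only if $\partial_A\mathbb L(x^\emptyset)\le0$ for all $A$. For regular $A$, these derivatives are the stated Gaussian variables, whose joint law is nondegenerate. The other derivatives are the independent variables $Z_A$. ∎

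**Corollary 3.** *For Gumbel and Joe, let $W^A$, $A\in\mathcal A$, be independent, with $W^A$ distributed as $W_{k_A/(k_A-1)}$.*

(i) *We have $\widehat\varepsilon_n=o_{\mathbb P}(n^{-1/2})$ and $\sqrt n\,\widehat\gamma_n\Rightarrow\mathcal N(0,I^{-1})$, which is the limit obtained when $\sigma$ is known.*

(ii) *The set of spurious clusters of $\widehat\sigma_n$ converges in law to the laminar subfamily of $\{A:W^A>0\}$ with the largest total weight $\sum W^A$. Twice the log-likelihood ratio for testing $\sigma$ against the whole model converges to that weight.*

(iii) *Formula (1) holds. More generally, if $L_n$ is penalized by a constant $\lambda\ge0$ per internal vertex, the probability of selecting $\sigma$ tends to*

$$
\prod_v\ \prod_{k=2}^{m_v-1}\mathbb P\bigl(W_{k/(k-1)}\le2\lambda\bigr)^{\binom{m_v}{k}}.
$$

*Proof.* All $\alpha_A\le2$, so (11) gives

$$
2\{\mathbb L(x^{\mathcal S})-\mathbb L(x^\emptyset)\}=\sum_{A\in\mathcal S}W^A.
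$$

Parts (i) and (ii), and the case $\lambda=0$, follow from Theorem 2 and (17). For $\lambda>0$, Step 1 excludes the hierarchies that do not refine $\sigma$. In the limit, $\sigma$ beats every proper refinement exactly when all $W^A<2\lambda$. ∎

The laws in (ii) and (iii) depend only on the numbers $m_v$. For one trifurcation, the limiting likelihood ratio statistic has distribution function $\Phi(\sqrt x)^3$ for $x\ge0$, where $\Phi$ is the standard normal distribution function.

## 5. Verification for the rank-based pseudo-likelihood

Now let the margins be continuous and unknown. Let $\widehat U_{\ell i}$ be the rank of observation $\ell$ in coordinate $i$, divided by $n+1$. Replace $Y_\ell$ in $L_n$ by $\widehat Y_\ell=\operatorname{logit}\widehat U_\ell$. Write $\dot S_i=\partial S_{\rm reg}/\partial u_i$ and, following [3], put

$$
\omega(u)=\sum_{i=1}^d\mathbb E\bigl[\dot S_i(U)\,(\mathbf 1\{u_i\le U_i\}-U_i)\bigr].
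$$

Since $|\dot S_i|\le G/\{u_i(1-u_i)\}$, Minkowski's inequality and (3) show that $\omega(U)$ is centred and square integrable.

**Theorem 3.** *Theorem 2 holds for the pseudo-likelihood, with the single change that $\Delta_{\rm reg}$ has covariance $I^\sharp=I+\operatorname{Cov}\omega(U)$. In particular, Corollary 1 and Corollary 3(ii)–(iii) hold unchanged. Corollary 2 holds with the new law of $\Delta_{\rm reg}$, and Corollary 3(i) holds with covariance $I^{-1}I^\sharp I^{-1}$.*

*Proof.* We use two facts about uniform samples [16, Chapters 10 and 11].

- The ratios $\widehat U_{\ell i}/U_{\ell i}$ and $(1-\widehat U_{\ell i})/(1-U_{\ell i})$, and their reciprocals, are $O_{\mathbb P}(1)$ uniformly in $\ell$.
- The empirical process $\mathbb G_{n,i}(u)$ of coordinate $i$, divided by $\{u(1-u)\}^{0.4}$, converges weakly in the uniform norm to a continuous process.

Together they give

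$$
|\widehat Y_\ell-Y_\ell|\le O_{\mathbb P}(1)\min\{1,\ n^{-1/2}e^{0.6|Y_\ell|}\}.
$$

Put $\widetilde G_\ell=G(Y_\ell)e^{0.6|Y_\ell|}$, which is integrable. By (3), uniformly in $\ell$ and in all $h$ with $|\nabla h|\le G$,

$$
G(\widehat Y_\ell)\le O_{\mathbb P}(1)\,G(Y_\ell),\qquad|h(\widehat Y_\ell)-h(Y_\ell)|\le O_{\mathbb P}(n^{-1/2})\,\widetilde G_\ell. \tag{18}
$$

Thus (13), and the laws of large numbers in Steps 1–3, hold at the pseudo-observations. Only Lemma 3 remains to be checked.

Let $\widehat\xi_\ell=D_nS(\widehat Y_\ell)$. By (18), $|\widehat\xi_\ell-\xi_\ell|\le O_{\mathbb P}(n^{-1})\widetilde G_\ell$. Hence $\max_\ell|\widehat\xi_\ell-\xi_\ell|=o_{\mathbb P}(1)$. For bounded $x$, the change in $\Psi_n(x)$ is at most

$$
O_{\mathbb P}(1)\,\frac1n\sum_\ell\widetilde G_\ell\min\{1,\,n^{-1/2}G(Y_\ell)\}=o_{\mathbb P}(1).
$$

When $\alpha_A\le2$, the $A$-entry of $D_n$ is $o(n^{-1/2})$. By (18), the corresponding coordinate of $\Delta_n$ changes by $o_{\mathbb P}(1)$.

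For the regular coordinates, we claim that

$$
n^{-1/2}\sum_\ell\{S_{\rm reg}(\widehat Y_\ell)-S_{\rm reg}(Y_\ell)\}=\sum_i\int\dot S_i(u)\,\mathbb G_{n,i}(u_i)\,dC_0(u)+o_{\mathbb P}(1).
$$

If both sides are restricted to $|y|\le L$, this follows from Taylor's formula, the law of large numbers and the asymptotic equicontinuity of $\mathbb G_{n,i}$. By (18) and the weighted bound on $\mathbb G_{n,i}$, the omitted parts are $O_{\mathbb P}(1)$ times the sample or population mean of $\widetilde G\,\mathbf 1\{|Y|>L\}$. Letting $L\to\infty$ proves the claim.

The sum of integrals equals $n^{-1/2}\sum_\ell\omega(U_\ell)$. The proof of Lemma 3 allows any centred square-integrable variables to be added to the regular block, so we add $\omega$. Finally, the scores are orthogonal to functions of a single coordinate, because the margins do not depend on $\delta$. Hence $\operatorname{Cov}(S_{\rm reg}+\omega)=I^\sharp$. This matrix is positive definite, as Step 4 requires. ∎

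## 6. Discussion

The fan of [8] specifies which hierarchies meet at a contraction, and it is the same for every family. The index $\alpha_A$ specifies how fast the likelihood separates them. For Frank and AMH every direction is regular. For Gumbel and Joe no opening direction is regular, and the Fisher tensor has no finite extension to a contraction face. Clayton passes from one regime to the other at $\theta(k-2)=1$.

Two features of projection do not carry over to likelihood. The probability of recovering a multifurcating hierarchy has a positive limit in all five families. For Gumbel and Joe, the root-$n$ limit is also Gaussian, because spurious edges are shorter than the sampling error of the true parameters. In these two families, likelihood ratio tests and information criteria can be calibrated from ranks without estimating any nuisance quantity.

The results concern fixed $d$ and a compact parameter interval, and they do not address how to compute the global maximizer. In directions with $\alpha_A=2$, asymptotic independence comes from a factor $\log n$, so convergence in (1) may be slow. We have not assessed finite-sample accuracy.

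## Appendix A. Generator calculations

A *unit* is a positive function that is analytic in the parameters and in its listed arguments, including at zero. The following expansions are read from Table 1.

- As $t\downarrow0$, $\phi(t)=t\cdot\mathrm{unit}(t)$ for Clayton, Frank and AMH. For Gumbel and Joe, $\phi(t)=t^a\,\mathrm{unit}(t,t^a)$, and the unit equals one at the origin.
- As $t\to\infty$, $\phi(t)=t^a\,\mathrm{unit}(t^{-1},t^{-a})$ for Clayton and Gumbel. For the other families, $\phi(t)-t$ is analytic in $e^{-t}$. For Frank and AMH this holds on the whole range $e^{-t}\in[0,1]$.
- As $s=1-u\downarrow0$, $\psi_\theta^{-1}(u)=s^b\,\mathrm{unit}(s,s^b)$, where $b=\theta$ for Gumbel and Joe and $b=1$ otherwise.
- As $u\downarrow0$, $\psi_\theta^{-1}(u)$ equals $u^{-\theta}(1-u^\theta)$ for Clayton, $(-\log u)^\theta$ for Gumbel, and $-\log u$ plus an analytic function otherwise.

*Moderate maps.* Taking logarithms in these expansions shows that the first two maps in (2) are moderate. For the third, fix $\theta_*$ and write $\psi_\theta=\psi_{\theta_*}\circ\phi_{\theta_*,\theta}$. The function $\psi_{\theta_*}(e^s)=\mathbb E\exp(-e^{s+\log V})$ has bounded derivatives of all orders.

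*Factors of the density.* Regard a factor in the proof of Lemma 1(ii) as a function $h$ of $u=C_w$.

- For Clayton, $h$ is a constant times powers of $u$ and $1-u$.
- For Gumbel, it is a positive combination of products of powers of $u$, $1-u$ and $-\log u$.
- For Frank and AMH, it is analytic on $[0,1]$ and positive in the interior.
- For Joe, it is analytic near $u=0$. Near $u=1$ it is a power of $1-u$ times a unit in positive powers of $1-u$. The leading coefficient is nonzero because $a<1$ and $1/\theta<1$.

In each case $u(1-u)h'(u)/h(u)$ is bounded.

*The function $\chi$.* For Gumbel, Clayton and Joe respectively,

$$
-\theta\chi(t)=t\log t,\qquad(1+t)\log(1+t),\qquad(e^t-1)\log(1-e^{-t}).
$$

For $r\ge2$, it follows that $\kappa_r(t)=(r-2)!\,\bar t^{\,1-r}/\theta$ for Gumbel and Clayton. For Joe this holds asymptotically as $t\downarrow0$, and all derivatives of $\chi$ are bounded on $t\ge1$.

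For Frank and AMH, $\chi$ is analytic in $e^{-t}\in[0,1]$ and $\chi(0)=0$. It is not identically zero, since $\chi'(0)=\partial_\theta\log|\psi_\theta'(0)|>0$.

Thus in all five families $\chi$ is not a polynomial, and $|\chi(t)|/t+|\chi'(t)|\le K(1+|\log t|)$. Finally, $\kappa_r\ge0$ for $r\ge2$, because $\phi_{\theta,\theta'}$ is a Bernstein function for $\theta'>\theta$ and the identity for $\theta'=\theta$.
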